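# The Depth of In-Context Sampling: Smoothing Makes Closed-Form Diffusion Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Adibi, Jafari, Ghavamzadeh and Daneshmand showed that a frozen transformer can run smoothed closed-form diffusion on its prompt, with one layer per Euler step and one head per perturbation. We prove that this depth is optimal up to a constant factor, already with two perturbations. For $L$ steps, there is a polynomially bounded dataset on which every polynomial-size transformer of depth $o(L)$ misses the sampler's output on almost half of the Gaussian seeds. The bound is unconditional, and the weights may depend on the dataset.

We then consider samplers that need only match the output distribution. Without smoothing, the exact flow returns a uniformly random data point. With smoothing, sampling from its output distribution is P-hard, even approximately. Both results come from one mechanism: the perturbations create a clock, which makes the sampler read the dataset in a prescribed order.

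## 1 Introduction

Many theories of in-context learning identify a transformer layer with one iteration of an algorithm. Adibi et al. [1] carry this identification over to generation. Their transformer reads $x_1,\ldots,x_N$ and a Gaussian seed, and its $L$ layers perform $L$ steps of closed-form diffusion [2]. Since that sampler reproduces its data, they also implement a smoothed version, which averages the denoiser over $M$ fixed perturbations of the state. They then appeal to the correspondence between layers and steps to interpret the failures of shallow models.

This interpretation needs a lower bound. Diffusion samplers are routinely parallelized [3] and distilled [4], and the unsmoothed flow merely picks a random data point. Smoothing appears to add only parallel work, since it costs $M$ heads and no extra layers. We therefore ask:

> *Does smoothed closed-form diffusion need as many layers as it has steps?*

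Up to a constant factor, it does. At time $t$, a head compares the perturbed state $z+\sigma\epsilon_m$ with the scaled data $tx_i$. In the coordinates of the data, its query is displaced by $\sigma\epsilon_m/t$, which sweeps along a line as $t$ grows. We place groups of data points along this line, on both sides of the origin, so that the pulls of the heads cancel. The sampler then visits the groups one after another. In the remaining coordinates, each group reads from the state and writes to it.

### Contributions

*Optimal depth.* Simulating $L$ smoothed steps with a polynomial-size transformer requires depth $\Omega(L)$ (Theorem 1). This matches [1], and it holds for approximate simulation on random seeds.

*Hardness of the output distribution.* Any circuit with $n$ gates can be encoded in $6n$ data points so that the sampler outputs its value (Theorem 2). The same dataset works for all sufficiently fine grids and for the continuous flow.

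*The role of smoothing.* For the exact unsmoothed flow, the expected logarithm of the sensitivity to the seed is at most $\log N$ (Proposition 1). The smoothed sampler in Theorem 1 changes its answer $L^{\Omega(L)}$ times along a unit segment of seeds.

**Connections to prior work.** Liu [5] showed that a diffusion with a freely designed force field can simulate a Turing machine. Here the drift is that of an existing algorithm, and we choose only its data. The lower bounds for diffusion sampling in [6, 7] concern access to a score oracle, whereas our simulator knows the entire dataset. The passage from oscillations to depth follows Telgarsky [8, 9]. Appendix A gives further comparisons.

## 2 Preliminaries

### 2.1 Smoothed closed-form diffusion

For data $x_1,\ldots,x_N\in\mathbb R^d$, define the denoiser and its smoothed version by

$$
\mu_t(z)=\frac{\sum_i x_i\,e^{-\|z-tx_i\|^2/(2(1-t)^2)}}{\sum_i e^{-\|z-tx_i\|^2/(2(1-t)^2)}},
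\qquad
\bar\mu_t(z)=\frac1M\sum_{m=1}^M\mu_t(z+\sigma\epsilon_m).
$$

In the notation of [1], $k_{\sigma,t}=t\bar\mu_t$. The *exact flow* solves $\dot z=(\bar\mu_t(z)-z)/(1-t)$ from $t=0$. On a grid $0<t_0<\cdots<t_L\le1$ with steps $h_s=t_{s+1}-t_s$, the sampler is

$$
z_{s+1}=(1-\eta_s)z_s+\eta_s\bar\mu_{t_s}(z_s),
\qquad \eta_s=\frac{h_s}{1-t_s}\in(0,1]. \tag{1}
$$

In both cases the seed is $z_0\sim\mathcal N(0,I_d)$. The *uniform grid* is $t_s=(s+1)/(L+1)$. Put $\tau_s=t_s/(1-t_s)$. For $t_{s+1}<1$, (1) is equivalent to

$$
\frac{z_{s+1}}{1-t_{s+1}}=\frac{z_s}{1-t_s}+(\tau_{s+1}-\tau_s)\,\bar\mu_{t_s}(z_s). \tag{2}
$$

### 2.2 Perturbations

Throughout, $M\ge2$ is fixed. Let $c_1=M-1$ and $c_2=\cdots=c_M=-1$. The perturbations have *spread* $a>0$ if some unit vector $f_0$ satisfies

$$
\sigma\langle f_0,\epsilon_m\rangle=ac_m,\qquad m=1,\ldots,M.
$$

An antithetic pair $\pm\epsilon$ has spread $\sigma\|\epsilon\|$.

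Independent standard Gaussian perturbations have spread at least $\sigma\sqrt d/(2M)$ with probability at least $1-e^{-d/32}$, provided $d\ge16M$. Indeed, with this probability the matrix $E=[\epsilon_1\cdots\epsilon_M]$ has least singular value at least $\sqrt d/2$ [10, Theorem II.13]. Take $f_0$ parallel to $E(E^\top E)^{-1}c$ and use $\|c\|\le M$. Thus, for every fixed $\sigma>0$, polynomial dimension supplies polynomial spread.

### 2.3 Transformer

We use the architecture of [1]: residual blocks of multi-head softmax attention and two-layer ReLU networks, in real arithmetic and without normalization. Attention may be full or causal. Each entry of the input matrix may be any affine function of $z_0$, and $d$ designated output entries form the prediction $\hat z$. For a fixed dataset, this includes the encoding of [1].

The transformer has *size* $S$ if $S$ bounds $d$, the numbers of tokens and heads, and all widths. It has *magnitude* $B\ge3$ if $B$ bounds all weights, biases and input coefficients in absolute value. Its *depth* $D$ is the number of blocks.

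## 3 Depth Required to Simulate Smoothed Diffusion

**Theorem 1 (Depth lower bound).** *There is an absolute constant $c_0>0$ such that the following holds for all large $L$. Suppose that $d\ge M+L$ and that the perturbations have spread $a\ge L^{17}$. Then there is a dataset of at most $L^{63}$ points, of norm at most $2Ma$, with the following property. If $z_L$ is the output of (1) on the uniform grid, then every transformer of size $S\ge L$, magnitude $B$ and depth*

$$
D\le c_0\,\frac{L\log L}{\log(S\log B)}
$$

*satisfies*

$$
\Pr_{z_0}\bigl(\|\hat z-z_L\|\le L^{14}\bigr)\le\frac12+O(1/L).
$$

Fix any $\sigma>0$ and take Gaussian perturbations in dimension $d=\lceil(2ML^{17}/\sigma)^2\rceil$. With high probability, the construction of [1, Theorem 1] computes $z_L$ exactly at depth $L$, with size and magnitude polynomial in $L$. Conversely, if $S$ and $\log B$ are at most $L^\kappa$, then success probability $0.51$ requires depth greater than $c_0L/(2\kappa)$. **The optimal depth at polynomial size is therefore $\Theta(L)$.**

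**Remark 1 (Distillation).** The transformer is chosen after the dataset. The bound therefore applies to any student of this architecture trained to reproduce the sampler on that dataset. A student of depth $D$ needs $S\log B\ge L^{c_0L/D}$.

The proof makes the data act as a chain of angle multipliers. Each of $\Omega(L)$ Euler steps reads an angle in one plane and writes $L$ times that angle in the next. A shallow transformer cannot follow the resulting oscillations.

## 4 Complexity of the Output Distribution

A generator might match the distribution of $z_L$ without matching its dependence on the seed. We now consider this weaker requirement.

### 4.1 Without smoothing

Let $X$ be a uniformly random data point and $Z$ an independent standard Gaussian vector. For $\sigma=0$, the exact flow at time $t$ has the law of $tX+(1-t)Z$ [2, Section 3]. Sampling from it requires no iteration. Its sensitivity to the seed is also limited, by a short application of a standard identity.

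**Proposition 1 (Sensitivity of the unsmoothed flow).** *For $\sigma=0$, every dataset and every $t<1$, the exact flow satisfies*

$$
\mathbb E\log^+\|\partial z(t)/\partial z_0\|_{\mathrm{op}}\le\log N.
$$

### 4.2 With smoothing

A *circuit* is a sequence of gates with values in $\{\pm1\}$. Each gate is either a constant or the majority of three earlier gates, with negations and repetitions allowed. The last gate is a majority gate and gives the value of the circuit.

**Theorem 2 (Circuit evaluation).** *Let $n$ be large. Suppose that $d\ge M+3n+2$ and that the perturbations have spread $a\ge n^5$. For every circuit with $n$ gates and value $g$, Appendix D constructs, without evaluating the circuit, a unit vector $f$ and at most $6n$ data points of norm at most $2Ma$ with the following property. With probability at least $1-e^{-n}$ over the seed,*

$$
g\,\langle z_s,f\rangle\ge n^3/6\qquad\text{whenever }t_s\ge3/4,
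$$

*simultaneously for all grids with $t_0\le1/2$ and $h_s\le\min\{t_s,10^{-6}/n\}$. The same bound holds for the exact flow on $[3/4,1)$.*

**Corollary 1 (P-hardness).** *Consider the sampler with two antithetic perturbations and polynomially bounded integer data and perturbations. Deciding the sign of a given output coordinate is P-hard under logspace reductions, even if one sign is promised to have probability at least $0.99$. This holds for uniform grids of polynomial length, and for the exact flow at any fixed $t\in[3/4,1)$.*

*Proof.* Since $\mathrm{NAND}(x,y)=\mathrm{MAJ}(-x,-y,1)$, evaluating our circuits is P-hard [11]. Take $\sigma=1$, $a=10^4n^5$ and $\epsilon_{1,2}=\pm af_0$. With coordinate vectors as the basis, the data in Appendix D are integers computable in logarithmic space. ∎

The margin in Theorem 2 makes this robust. A sample from any law within total variation $1/4$, or Wasserstein-1 distance $1$, of the output law reveals $g$ with probability above $2/3$. If such samples could be drawn in polylogarithmic parallel time with polynomial work, every problem in P would have a randomized algorithm with those resources.

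## 5 Discussion and Limitations

**Worst-case data.** The hard datasets are designed around the perturbations, and their polynomial exponents are large and not optimized. They rule out a general method for compressing the construction of [1]. They do not show that natural data need large depth, or that pretrained models run this sampler.

**Scope.** The perturbations are fixed across steps, as in [1]. We do not treat perturbations redrawn at each step. Theorem 1 is unconditional and concerns the map from seeds to samples. Corollary 1 concerns the distribution, and excludes parallel sampling only under a complexity assumption. Proposition 1 concerns the exact flow, so the depth needed to simulate coarse *unsmoothed* Euler steps remains open.

# Technical Appendices

## A Related Work

**Closed-form diffusion.** Scarvelis et al. [2] introduced the smoothed sampler and related its outputs to barycenters of data points. Theorem 2 shows that determining *which* barycenter is reached can encode an arbitrary circuit.

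**Complexity of diffusion sampling.** Liu [5] contrasts exact scores with unrestricted force fields and asks about the cases in between. Smoothed closed-form scores form one such case. Our examples do not have small score error, so they do not settle Liu's conjecture about nearly exact scores. Xun and Price [6] bound the number of queries to an approximate score oracle, and Kou and Wang [7] treat parallel queries. Oracle bounds do not apply to a simulator that holds the dataset. Driving a gradient system with a clock to make it compute is an idea known from Hopfield networks [12].

**Depth of transformers.** Earlier lower bounds rest, for example, on conjectures about parallel computation [13], or on causal masking and finite precision [14]. Dooley et al. [15] show that real-valued softmax transformers cannot read distant digits of their inputs. Our Lemma 3 adapts the rational approximation argument of [9] to attention.

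**Positioning.** Oscillation counting and rational approximation are borrowed tools. The contribution here is to show that a standard sampler, programmed only through its data, contains a clock, angle multipliers and logic gates.

## B The Clock

### B.1 Dataset encoding

Let $H$ be a subspace orthogonal to $f_0,\epsilon_1,\ldots,\epsilon_M$. Choose $u_0>\cdots>u_K$, with $K\ge1$, such that

$$
\frac23\le\frac1{u_0}<\frac1{u_K}\le\frac23+10^{-4},
\qquad \Delta\le u_k-u_{k+1}\le2\Delta.
$$

A *station* is a finite nonempty set $W_k\subset H$ whose vectors share a common norm, at most $\Lambda$. The dataset is

$$
\{\,acu_kf_0+w:\ 0\le k\le K,\ w\in W_k,\ c\in\{M-1,-1\}\,\}. \tag{3}
$$

Call $t$ a *handover time* if $1/t$ is within $\Delta/20$ of some midpoint $(u_k+u_{k+1})/2$. Stations $k$ and $k+1$ are then *active*. At any other time, only the station with $u_k$ nearest to $1/t$ is active.

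Write $p_s=\langle z_s,f_0\rangle$, $y_s=P_Hz_s$ and $\xi_s=y_s/(1-t_s)$, where $P_H$ is orthogonal projection. Define

$$
A_k(v)=\frac{\sum_{w\in W_k}w\,e^{\langle v,w\rangle}}{\sum_{w\in W_k}e^{\langle v,w\rangle}},
\qquad \delta=Ne^{-a\Delta^2/100}.
$$

### B.2 The sampler visits the stations in order

**Lemma 1 (Clock).** *Suppose that $t_0\ge1/a$, $h_s\le10^{-4}$, $a\Delta\ge10^3\Lambda$, $M\delta\le10^{-3}\Delta$, and $|p_0|,\|y_0\|\le\Lambda$. Then at every step*

$$
P_H\bar\mu_{t_s}(z_s)=\sum_k\omega_{s,k}A_k(\tau_s\xi_s), \tag{4}
$$

*where $\omega_s$ is a probability vector with mass at most $\delta$ on inactive stations.*

*Proof.* The perturbations are orthogonal to $H$, and norms within a station agree. Hence, in every head, the conditional weight of $w$ given $(c,k)$ is proportional to $e^{\tau_s\langle\xi_s,w\rangle}$. This gives (4). Convexity in (1) gives $\|y_s\|\le\Lambda$.

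We bound the inactive mass while proving by induction that $|p_s|\le a\Delta/100$.

**Selection of a station.** Fix a head $m$ and put $t=t_s$, $u=1/t$. The $f_0$-coordinate of its query is $p_s+ac_m=tac_m\tilde u$, where $|\tilde u-u|\le u\Delta/100$.

Write the $f_0$-coordinate of a data point as $ac_mu'$. Either $u'$ is one of the $u_l$, or it is negative. Call the point *wrong* unless $u'=u_l$ for an active $l$. For a wrong point, let $u_k$ be the value nearest to $u$, and put $b=(u_k+u')/2$. Then $u$ lies on the same side of $b$ as $u_k$, at distance at least $u\Delta/40$:

- If $u'<0$, then $b\le3/4$ and $u>1$, so the distance is at least $u/4$.
- If $u'>0$ and $u>2$, then $b\le3/2$, so the distance is again at least $u/4$.
- If $u'>0$ and $u\le2$, the definition of activity gives distance at least $\Delta/20$.

Since $|u_k-u'|\ge\Delta$,

$$
(\tilde u-u')^2-(\tilde u-u_k)^2=2(u_k-u')(\tilde u-b)\ge u\Delta^2/40.
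$$

Along $f_0$, the squared distance from the query to the scaled wrong point therefore exceeds that to a scaled point with $u'=u_k$ by at least $ta^2\Delta^2/40$. The $H$-coordinates change this difference by at most $6t\Lambda^2$, and the other coordinates do not affect it. The logit gap is thus at least $ta^2\Delta^2/100\ge a\Delta^2/100$. So the wrong points have total weight at most $\delta$.

**Cancellation between heads.** The output of head $m$ has $f_0$-coordinate within $2Ma\delta$ of $ac_m\bar u_m$, where $\bar u_m$ lies in the convex hull of the active values. Since $\sum_mc_m=0$,

$$
|\langle\bar\mu_{t_s}(z_s),f_0\rangle|\le2Ma\delta+2a\Delta\,\mathbf 1\{t_s\text{ is a handover time}\}.
$$

All handover times lie in $[2/3,2/3+10^{-4}]$, so their coefficients $\eta_j$ sum to at most $10^{-3}$. By (1), $p_{s+1}$ is a convex combination of $p_0$ and the outputs so far, in which step $j$ has weight at most $\eta_j$. Hence

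$$
|p_{s+1}|\le\Lambda+2Ma\delta+2\cdot10^{-3}a\Delta\le a\Delta/100.\qquad∎
$$

## C Proof of Theorem 1

### C.1 Stations

Let $K=\lfloor10^{-4}L\rfloor-2$. Choose consecutive grid times $t^{(0)},\ldots,t^{(K)}$ in $[2/3,2/3+10^{-4}]$, and put $u_k=1/t^{(k)}$ and $\Delta=2/(L+1)$. No grid time is a handover time. Station $0$ is active through $t^{(0)}$, each of the stations $1,\ldots,K-1$ is active for one step, and station $K$ is active afterwards.

Identify $H$ with $\mathbb C^{K-1}$, with its real inner product and complex basis $f_1,\ldots,f_{K-1}$. Set $\lambda=L^{15}$, $Q=L^{62}$, and

$$
W_0=\{0\},\qquad W_1=\{\lambda f_1\},\qquad W_K=\{\pm\lambda f_{K-1}\},
$$

$$
W_k=\bigl\{\lambda(e^{i\varphi}f_{k-1}+e^{iL\varphi}f_k):\varphi\in\tfrac{2\pi}{Q}\{0,\ldots,Q-1\}\bigr\},\qquad 2\le k<K.
$$

For large $L$, the dataset (3) has the claimed size and norm. With $\Lambda=\sqrt2\lambda$, the conditions of Lemma 1 on the parameters hold, and $\delta\le e^{-L^{14}}$.

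### C.2 One angle multiplication

For $v,b\in\mathbb C$, let $F(v,b)$ be the mean of $e^{iL\varphi}$ over the $Q$ angles, with weights proportional to $\exp\operatorname{Re}(\bar ve^{i\varphi}+\bar be^{iL\varphi})$.

**Lemma 2.** *If $v=\rho e^{i\psi}$ with $\rho\asymp L^{29}$, and $|b|=O(L^{16})$, then*

$$
F=e^{iL\psi}+O(L^{-3}),\qquad
\partial_\psi F=iLe^{iL\psi}+O(L^{-3}),\qquad
\rho\,\partial_\rho F=O(L^{-3}).
$$

*Proof.* Put $\theta=\varphi-\psi\in[-\pi,\pi]$ and $\gamma(\varphi)=\operatorname{Re}(\bar be^{iL\varphi})$. The log-weight is $\rho\cos\theta+\gamma$, with $\gamma'=O(L^{17})$ and $\gamma''=O(L^{18})$. Differentiation gives

$$
\partial_\psi F=\rho\operatorname{Cov}(e^{iL\varphi},\sin\theta),\qquad
\rho\,\partial_\rho F=\rho\operatorname{Cov}(e^{iL\varphi},\cos\theta).
$$

The log-weight varies by $O(\rho/Q)$ between adjacent angles. Replacing sums by integrals over the circle therefore changes $F$ and both displayed expressions by $O(\rho^2/Q)=O(L^{-4})$. We work with the continuous law.

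Relative to its value at $\theta=0$, the log-weight is at most $-\rho\theta^2/5+O(L^{17})|\theta|$. This is $-\Omega(L^7)$ for $|\theta|\ge L^{-11}$. For $|\theta|\le L^{-17}$, the relative log-weight is at least $-O(1)$. Hence $|\theta|\le L^{-11}$ outside an event of probability $e^{-\Omega(L^7)}$.

On this arc, $e^{iL\varphi}=e^{iL\psi}+O(L^{-10})$, while $\rho\cos\theta$ and $\gamma'$ each vary by $O(L^7)$. This proves the first and third estimates. For the second, the derivative of the log-weight is $\gamma'-\rho\sin\theta$, so integration by parts gives

$$
\operatorname{Cov}(e^{iL\varphi},\rho\sin\theta)
=iL\,\mathbb Ee^{iL\varphi}+\operatorname{Cov}(e^{iL\varphi},\gamma')
=iLe^{iL\psi}+O(L^{-3}).\qquad∎
$$

### C.3 Oscillation of the output

Write $\xi_0=\sum_j\zeta_jf_j$, and single out the seed coordinate $\chi=\operatorname{Im}\zeta_1$. Fix all other coordinates so that $|p_0|$, $|\operatorname{Re}\zeta_1|$ and all $|\zeta_j|$ with $j\ge2$ are at most $L/2$. Let $\chi$ range over $I=[-L/2,L/2]$. These restrictions discard seeds of probability $O(1/L)$, and Lemma 1 applies to the remaining ones.

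**The ideal recursion.** First put all the mass in (4) on the active station. At the step $s$ with $t_s=t^{(k)}$, define

$$
\kappa_k=\lambda\tau_s\asymp L^{15},\qquad \ell_k=\lambda(\tau_{s+1}-\tau_s)\asymp L^{14}.
$$

Let $V_k$ be the $f_k$-coordinate of $\xi$ just after this step. Earlier stations leave that coordinate unchanged, so (2) gives

$$
V_1=\zeta_1+\ell_1,\qquad V_k=\zeta_k+\ell_kF(\kappa_kV_{k-1},\kappa_k\zeta_k),\quad 2\le k<K.
$$

By Lemma 2 and induction, $V_k=\ell_ke^{iL\arg V_{k-1}}(1+O(L^{-3}))$. In particular, $|\kappa_{k+1}V_k|\asymp L^{29}$ uniformly in $k$.

Differentiate in $\chi$ and write $V_k'/V_k=\alpha_k+i\beta_k$. Initially, $\alpha_1+i\beta_1=i\ell_1^{-1}(1+O(L^{-3}))$. If $|\alpha_{k-1}|\le\beta_{k-1}$, then Lemma 2 gives

$$
\alpha_k+i\beta_k
=\frac{\ell_k}{V_k}\bigl(\alpha_{k-1}\,\rho\,\partial_\rho F+\beta_{k-1}\,\partial_\psi F\bigr)
=iL\beta_{k-1}\bigl(1+O(L^{-3})\bigr),
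$$

and so $|\alpha_k|\le\beta_k$ again. A continuous argument $\Psi(\chi)$ of $V_{K-1}$ therefore satisfies

$$
\Psi'(\chi)=\nu\,(1+O(L^{-2})),\qquad \nu=L^{K-2}/\ell_1\ge L^{K-17}. \tag{5}
$$

**The actual recursion.** The Jacobian of $A_k$ is a covariance matrix of norm at most $\Lambda^2$. Each ideal step before $t^{(K)}$ is thus $L^{30}$-Lipschitz in $\xi$. By Lemma 1, the actual step differs from it by at most $2\delta\Lambda$. At time $t^{(K)}$, the two trajectories differ by at most $2L\delta\Lambda L^{30L}\le1$.

Suppose that $|\cos\Psi|\ge1/L$. Put $g=\operatorname{sign}\cos\Psi$ and $f=f_{K-1}$. Since $|V_{K-1}|\asymp L^{14}$, we have $g\langle y_s,f\rangle\ge1$ at time $t^{(K)}$. At any later step where this inequality holds, including that one,

$$
g\langle\bar\mu_{t_s}(z_s),f\rangle\ge(1-\delta)\lambda\tanh\lambda-\delta\Lambda\ge\lambda/2,
$$

so (1) preserves it. The final step has $\eta_{L-1}=1$. Consequently,

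$$
|\cos\Psi(\chi)|\ge1/L
\quad\Longrightarrow\quad
\operatorname{sign}(\cos\Psi(\chi))\,\langle z_L,f\rangle\ge\lambda/2. \tag{6}
$$

### C.4 Shallow transformers have few oscillations

Below, $C$ denotes absolute constants that may change from line to line.

**Lemma 3.** *Let the input entries of a transformer with $S\ge2$ be affine in $\chi$ and bounded by $(SB)^3$ on an interval $I$. For any unit vector $f$, the function $\langle\hat z,f\rangle$ is uniformly within $1$ of a rational function of degree at most $(SD\log B)^{CD}$ with no poles on $I$.*

*Proof.* Attention forms convex combinations, so a block increases a bound $b\ge1$ on the entries to at most $(SB)^Cb$. All activations and logit differences are therefore bounded by some $U=(SB)^{CD}$. We may choose $U$ so that this persists when intermediate activations are perturbed by at most $1$. Since softmax and ReLU are Lipschitz, each block is $U^C$-Lipschitz on this region. By induction over the blocks, it suffices to approximate each ReLU and each softmax weight to accuracy $\varepsilon=(SB)^{-CD^2}$.

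**ReLU.** Newman's theorem [16] gives, for $q\ge5$, a rational function of degree $O(q)$ within $3e^{-\sqrt q}$ of $|x|$ on $[-1,1]$. Rescaling and shifting give a rational function $r$ of degree $O(\log^2(U/\varepsilon))$ with $r\ge0$ and $|r(x)-x_+|\le\varepsilon/10$ on $[-U,U]$.

**Softmax.** A softmax weight has the form $1/\sum_je^{x_j}$, where the $x_j$ are at most $S$ logit differences and one of them is zero. Let $P$ be the Taylor polynomial of $\exp$ of degree $q$. For $0\le x\le q/6$,

$$
0\le1-P(x)e^{-x}\le\frac{x^{q+1}}{(q+1)!}\le2^{-q}.
$$

Define $E(x)=P(x_+)/P((-x)_+)$. Since $P$ is increasing on $[0,\infty)$:

- For $|x|\le q/6$, we have $E(x)=e^x(1+O(2^{-q}))$.
- For $x<-q/6$, both $E(x)$ and $e^x$ are at most $2e^{-q/6}$.
- For $x>q/6$, both are at least $e^{q/6}/2$.

Both $\sum_jE(x_j)$ and $\sum_je^{x_j}$ are at least $1$, so their reciprocals differ by $O(Se^{-q/6})$. This is at most $\varepsilon/2$ for some $q=O(\log(S/\varepsilon))$.

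Now replace $E(x)$ by the rational function $P(r(x))/P(r(-x))$. Since $0\le P'/P\le1$ on $[0,\infty)$, each weight changes by a factor between $e^{-\varepsilon/5}$ and $e^{\varepsilon/5}$.

**Degree.** Each modified block consists of a bounded number of layers of $S^{O(1)}$ rational operations. Over a common denominator, it has degree at most $(SD\log B)^C$. Degrees multiply under composition, and no denominator vanishes on the values encountered. ∎

### C.5 Completion of the proof

Discard also the seeds whose fixed coordinates have total norm above $S$. Since $d\le S$, Markov's inequality bounds their probability by $1/S\le1/L$. Lemma 3 now applies on $I$ and gives a rational function $R$. The assumed depth bound implies $D\le L\le S$, so

$$
\deg R\le J:=L^{Cc_0L}.
$$

Suppose that $\|\hat z-z_L\|\le L^{14}$ and $|\cos\Psi|\ge1/L$. By (6), $R$ and $\cos\Psi$ then have the same sign. By (5), the event $|\cos\Psi|<1/L$ has probability $O(1/L)$.

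The zeros of $\cos\Psi$ cut $I$ into intervals of length $(\pi/\nu)(1+O(L^{-2}))$, apart from the two end pieces. Group these intervals into consecutive pairs. The coordinate $\chi$ is independent of the fixed coordinates, and its Gaussian density varies by a factor $1+O(L/\nu)$ on each pair. On a pair where $R$ does not change sign, the two signs therefore agree with conditional probability at most $1/2+O(L^{-2})$. The other pairs and the leftover pieces have total probability $O(J/\nu)$. Hence

$$
\Pr\bigl(\|\hat z-z_L\|\le L^{14}\bigr)\le\tfrac12+O(1/L)+O(J/\nu).
$$

Since $\nu\ge L^{10^{-4}L-20}$, the last term is $O(1/L)$ for a small absolute constant $c_0$. ∎

## D Proof of Theorem 2

### D.1 Circuit encoding

Give the last gate an extra outgoing wire. Assign orthonormal vectors $f_j\in H$ to the wires, of which there are at most $3n+1$, and let $f$ be the vector of the extra wire. Put $\iota_j=-1$ if wire $j$ is negated and $\iota_j=1$ otherwise. With $\lambda=n^3$, define

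$$
w_k=\lambda\Bigl(\sum_{j\text{ leaves }k}f_j+\sum_{j\text{ enters }k}\iota_jf_j\Bigr).
$$

Then $\|w_k\|\le\Lambda:=2\lambda\sqrt n$, and for $l<k$,

$$
\langle w_l,w_k\rangle=\lambda^2\sum_{j:\,l\to k}\iota_j. \tag{7}
$$

Use stations $0,\ldots,2n-1$, with $u_l=3/2-l\Delta$ and $\Delta=10^{-4}/n$. Every even station is $\{0\}$. Let $g_k$ denote the value of gate $k$. Station $2k-1$ is $\{g_kw_k\}$ if gate $k$ is a constant, and $\{\pm w_k\}$ otherwise.

The dataset (3) has the claimed size and norm, and $\delta=e^{-\Omega(n^3)}$. The even stations ensure that no two gates are active together.

### D.2 Initialization and timing

With probability at least $1-e^{-n}$, the projection of $z_0$ onto $\mathbb Rf_0\oplus H$ has norm at most $n/2$. Fix such a seed.

If $t_0<1/a$, the first grid time that is at least $1/a$ is at most $2/a$, because $h_s\le t_s$. The state at that time is a convex combination of $z_0$ and data points, with total weight at most $2/a$ on the data. Its projection has norm at most $n/2+4M\le n$. We restart the indexing there. In either case Lemma 1 applies, and $\|\xi_0\|\le2n$.

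Gate $k<n$ is the only active station when $|1/t-u_{2k-1}|<0.45\Delta$. It is inactive when this distance exceeds $0.55\Delta$. In this range, $\tau=1/(u-1)$ satisfies $|d\tau/du|\in[4,4.01]$, and each step increases $\tau$ by at most $0.1\Delta$. So the steps where this gate is the only active station have total $\tau$-length at least $3.5\Delta$. All its active steps have total $\tau$-length at most $4.6\Delta$.

### D.3 Induction over the gates

Let $s_*$ be the first index with $t_{s_*}\ge3/4$. If there is none, there is nothing to prove. For $s\le s_*$, (2) and (4) give

$$
\xi_s=\xi_0+\sum_kG_k(s)w_k,\qquad
G_k(s)=\sum_{j<s}(\tau_{j+1}-\tau_j)\,\omega_{j,2k-1}\,b_{j,k}.
$$

Here $b_{j,k}=g_k$ for a constant gate, and $b_{j,k}=\tanh(\tau_j\langle\xi_j,w_k\rangle)$ for a majority gate. Since $\tau_{s_*}\le4$, inactive steps contribute at most $4\delta$ to $|G_k(s)|$.

We claim that $g_kb_{s,k}\ge0.99$ whenever gate $k$ is active at a step $s\le s_*$. This is immediate for constants. Let $k$ be a majority gate, and assume the claim for all earlier steps. The timing bounds give

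$$
g_lG_l(s)\in[3.4\Delta,4.7\Delta]\ \ (l<k),\qquad
g_kG_k(s)\ge-4\delta,\qquad
|G_l(s)|\le4\delta\ \ (l>k).
$$

At least two of the three signed inputs of gate $k$ equal $g_k$. By (7), for large $n$,

$$
g_k\langle\xi_s,w_k\rangle\ge(6.8-4.7)\lambda^2\Delta-2n\Lambda-4n\delta\Lambda^2\ge\lambda^2\Delta.
$$

Since $\lambda^2\Delta=10^{-4}n^5$ and $\tau_s\ge2$, the claim follows.

### D.4 Readout

The last gate is the only active station for $\tau\ge2.01$, and $\tau_{s_*}\ge3$. Hence $g_nG_n(s_*)\ge0.9$. Since $1-t_{s_*}\ge1/5$, at $s=s_*$ we have

$$
g_n\langle y_s,w_n\rangle\ge\lambda^2\Delta/5,\qquad g_n\langle y_s,f\rangle\ge\lambda/6. \tag{8}
$$

If (8) holds at a step $s\ge s_*$, then $P_H\bar\mu_{t_s}(z_s)$ is within $2\delta\Lambda$ of $b\,g_nw_n$ for some $b\in[0.99,1]$. This vector also satisfies both inequalities in (8), so (1) preserves them. This proves the theorem for every permitted grid.

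The velocity field is smooth on $[0,1)\times\mathbb R^d$, and its trajectories are bounded. The Euler iterates on uniform grids therefore converge to the exact flow on compact time intervals, and the bound passes to the limit. ∎

## E Proof of Proposition 1

Put $\tau=t/(1-t)$ and $\xi(\tau)=z(t)/(1-t)$. Then $\xi(\tau)$ has the law of $\tau X+Z$ and solves

$$
\frac{d\xi}{d\tau}=\mathbb E[X\mid\tau X+Z=\xi].
$$

The Jacobian of the right side is $\tau\Sigma_\tau(\xi)$, where $\Sigma_\tau$ is the conditional covariance. This matrix is positive semidefinite, so its norm is at most its trace. Grönwall's inequality and $1-t\le1$ give

$$
\log^+\|\partial z(t)/\partial z_0\|_{\mathrm{op}}\le\int_0^\tau r\operatorname{Tr}\Sigma_r(\xi(r))\,dr.
$$

The I-MMSE identity [17] states that $\frac d{dr}I(X;rX+Z)=r\,\mathbb E\operatorname{Tr}\Sigma_r(rX+Z)$. The expectation of the integral is therefore $I(X;\tau X+Z)$, which is at most $\log N$. ∎
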